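\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\boxt}{\boxtimes}
\newcommand{\gap}{\operatorname{gap}}

\title{The Shannon Capacity of a Quasi-Line Graph Exceeds Its
Independence Number Exactly When Its Fractional Packing Number Does}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph is quasi-line if the neighborhood of each vertex is a union of
two cliques.  The class contains all line graphs, all cycles and their
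complements, and all fraction graphs.  We determine when block coding
helps in this class: for quasi-line $G$,
\[
\Theta(G)=\alpha(G)\quad\Longleftrightarrow\quad\alpha^*(G)=\alpha(G),
\]
where $\alpha^*$ is the fractional packing number.  For these graphs
the equality can be decided in polynomial time, and
$\Theta-\alpha\geq c\,(\alpha^*-\alpha)$ with $c>0$ depending only on
the clique number.  For line graphs one can take $c=1/13$.  The proof
links the private pairs of Gao's recursion for $C_7$~\cite{gao2026}
into chains, turns a chain into a code by a weighted form of the
construction of Bohman and Holzman~\cite{bh2003}, and shows that a
quasi-line graph without such a chain has a fractional clique cover of
weight $\alpha$.
\end{abstract}

\section{Introduction}

All graphs are finite and simple.  Two vertices are \textit{confusable}
if they are equal or adjacent.  In the strong product $G\boxt H$, two
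pairs are confusable when they are confusable in both coordinates, and
$G^d$ stands for the strong product of $d$ copies of $G$.  We write
$\alpha(G)$ and $\omega(G)$ for the independence and clique numbers.
The fractional packing number $\alpha^*(G)$ is the least total weight
of a nonnegative weighting of the cliques that covers each vertex with
weight at least one.  Shannon~\cite{shannon1956} introduced the
capacity $\Theta(G)$ and proved
\begin{equation}\label{eq:shannon}
\alpha(G)\leq\Theta(G)=\sup_{d\geq1}\alpha(G^d)^{1/d}\leq\alpha^*(G).
\end{equation}
The left side measures symbol-by-symbol coding.  If $G$ is not
complete, the right side measures coding with feedback, over the
channel whose outputs are the maximal cliques of $G$.

The first question raised by \eqref{eq:shannon} is whether block coding
helps at all, that is, whether $\Theta(G)>\alpha(G)$.  For general
graphs no fixed number of powers answers it~\cite{al2006}.  The answer
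is no for perfect graphs, and yes for odd cycles of length at least
five~\cite{shannon1956,hales1973}.  Bohman and Holzman~\cite{bh2003}
proved that it is yes for their complements, which settles the case
$\alpha(G)=2$; Zhu~\cite{zhu2024} shortened their codes.  Csonka and
Simonyi~\cite{cs2023} obtained a related strict inequality for
Mycielskians.  More recently, Gao~\cite{gao2026} extracted from a code
of Itty, Rosin, Carstensen, and Reichman~\cite{itty2026} a recursion
driven by \textit{private pairs}, which are codewords that can be moved
without disturbing the rest of the code.  It has since been extended
and applied to further odd cycles~\cite{bpz2026,tandon2026}.

These constructions give sufficient conditions for a gain.  We show
that, on a class of graphs containing the standard examples of the
subject, private pairs detect every gain.  A graph is
\textit{quasi-line} if the neighborhood of each vertex is a union of
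two cliques.  Line graphs of multigraphs are quasi-line; they are the
confusability graphs of channels with at most two possible outputs for
each input.  So are cycles, their complements, and the fraction graphs
$E_{p/q}$ with $p\geq2q$, in which distinct elements of $\Z_p$ are
adjacent when their circular distance is less than $q$.  For
$k,w\geq2$ put
\[
W(k,w)=E_{(kw+1)/w}.
\]
Thus $W(k,2)=C_{2k+1}$ and $W(2,w)\cong\overline{C_{2w+1}}$.  A
\textit{core} of $G$ is an induced copy $W$ of some $W(k,w)$ for which
there is an independent set of size $\alpha(G)-k$ with no vertex
confusable with a vertex of $W$.

\begin{theorem}\label{thm:main}
Let $G$ be a quasi-line graph with clique number $\omega$, and let
$m=2^{\omega-1}$.  The following are equivalent.
\begin{enumerate}
  \item[(i)] $\Theta(G)=\alpha(G)$.
  \item[(ii)] $\alpha(G^m)=\alpha(G)^m$.
  \item[(iii)] $G$ has no core.
  \item[(iv)] $\alpha^*(G)=\alpha(G)$.
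\end{enumerate}
For quasi-line $G$, these conditions can be tested in polynomial time.
\end{theorem}

When the clique number is bounded, block coding also recovers a fixed
share of the distance between the two sides of \eqref{eq:shannon},
however large the graph is.

\begin{theorem}\label{thm:linear}
Let $G$ be a quasi-line graph with clique number $\omega\geq2$, and let
$m=2^{\omega-1}$.  Then
\[
\Theta(G)-\alpha(G)\geq c_\omega\bigl(\alpha^*(G)-\alpha(G)\bigr),
\qquad c_\omega=\frac{1}{7m\,\omega^{m-1}}.
\]
The constant $c_\omega$ may be replaced by $1/13$ if $G$ is the line
graph of a multigraph, or if $G$ is connected and
$\alpha^*(G)-\alpha(G)>7$.
\end{theorem}

The coding half of the argument needs no assumption on $G$.  An edge is
\textit{critical} if deleting it increases the independence number.

\begin{theorem}\label{thm:critical}
Let $G$ be any graph, and let $m=2^{\omega(G)-1}$.  If two distinct
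nonadjacent vertices are joined by a path of critical edges, then
$\alpha(G^m)>\alpha(G)^m$.  In particular, $\Theta(G)>\alpha(G)$.
\end{theorem}

Theorem~\ref{thm:critical} is proved in Sections~\ref{sec:gadgets}
and~\ref{sec:product}, Theorem~\ref{thm:main} in
Sections~\ref{sec:base} and~\ref{sec:verification}, and
Theorem~\ref{thm:linear} in Section~\ref{sec:iteration}.
Section~\ref{sec:beyond} gives further consequences and shows that
Theorem~\ref{thm:main} fails for claw-free graphs.  We do not obtain a
new numerical record for $\Theta(C_7)$.

\section{Gadgets}\label{sec:gadgets}

Write $u\perp v$ when $u$ and $v$ are not confusable.  For sets,
$S\perp T$ means that $u\perp v$ for all $u\in S$ and $v\in T$; such
sets are disjoint.  The set of neighbors of $v$ is $N(v)$, and $N[S]$
is the set of vertices confusable with some vertex of $S$.  The empty
set counts as a clique.

\begin{definition}[Private pair~\cite{gao2026}]
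Let $I$ be independent.  If $q\notin I$ has exactly one neighbor $r$ in
$I$, then $q$ is \textit{private} for $I$, and $(r,q)$ is a
\textit{private pair}.
\end{definition}

An edge $rq$ is critical exactly when $(r,q)$ is a private pair for
some maximum independent set.  Equivalently, there is an independent
set $B\perp\{r,q\}$ of size $\alpha(G)-1$.  The gadgets below allow
several private pairs, each belonging to a different code, to be used
in succession.

\begin{definition}[Chain gadget]\label{def:gadget}
A chain gadget of length $L\geq1$ and size $a$ in $G$ consists of
independent sets $A_1,\ldots,A_{2L}$ and a vertex $z$ such that
\begin{enumerate}
  \item $A_i\perp A_{i+1}$ and $|A_i|+|A_{i+1}|=a$ for $1\leq i<2L$;
  \item $\{z\}\perp A_1\cup A_{2L}$.
\end{enumerate}
\end{definition}

The size of $A_i$ depends only on the parity of $i$.  If $L=1$, then
$A_1\cup A_2\cup\{z\}$ is an independent set of size $a+1$.

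Our starting gadgets arise as follows.  Suppose that $r_0,\ldots,r_L$
are vertices and $B_1,\ldots,B_L$ are independent sets with
\begin{equation}\label{eq:chain}
|B_s|=a-1,\qquad B_s\perp\{r_{s-1},r_s\}\quad(1\leq s\leq L),
\qquad r_0\perp r_L.
\end{equation}
Then $A_{2s-1}=\{r_{s-1}\}$, $A_{2s}=B_s$, and $z=r_L$ form a chain
gadget of length $L$ and size $a$.

\section{The product lemma}\label{sec:product}

Taking a product shortens a chain gadget.  The index pattern in the
next proof is that of Bohman and Holzman~\cite{bh2003}, in the form
given by Zhu~\cite[Remark~2.7]{zhu2024}.  In their setting every $A_i$
is a single vertex.  What we add is the observation that the count
remains exact for sets of two unequal sizes.

\begin{lemma}\label{lem:product}
Let $L\geq2$.  If $G$ and $G'$ have chain gadgets of length $L$ and
sizes $a$ and $a'$, then $G\boxt G'$ has a chain gadget of length $L-1$
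and size $aa'$.
\end{lemma}

\begin{proof}
Denote the gadgets by $(A_i,z)$ and $(A'_j,z')$, and put
$[i,j]=A_i\times A'_j$.  Each block $[i,j]$ is independent, and
\begin{equation}\label{eq:blocks}
[i,j]\perp[i',j']\qquad\text{if }|i-i'|=1\text{ or }|j-j'|=1.
\end{equation}
Define
\[
D_x=
\begin{cases}
[x,L]\cup[2L+1-x,L+1],&1\leq x\leq L-1,\\
[L,x+2]\cup[L+1,2L-1-x],&L\leq x\leq2L-2.
\end{cases}
\]
By \eqref{eq:blocks}, each $D_x$ is independent and its two blocks are
disjoint.

We check that $D_x\perp D_{x+1}$.  Suppose that $x+1\leq L-1$.  Two
blocks with the same second index then have consecutive first indices,
and the other pairs have second indices $L$ and $L+1$.  The case
$x\geq L$ is the same with the coordinates exchanged.  In the remaining
case,
\[
D_{L-1}=[L-1,L]\cup[L+2,L+1],\qquad
D_L=[L,L+2]\cup[L+1,L-1],
\]
and \eqref{eq:blocks} applies to all four pairs.

The two blocks of $D_x$ realize the two parity patterns $(i,j)$ with
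$i+j\equiv x+L\pmod2$.  Hence $D_x\cup D_{x+1}$ contains one block of
each of the four patterns, and
\[
|D_x|+|D_{x+1}|=(|A_1|+|A_2|)(|A'_1|+|A'_2|)=aa'.
\]
Finally, the blocks of $D_1$ have first indices $1$ and $2L$, and those
of $D_{2L-2}$ have second indices $2L$ and $1$.  Therefore
$\{(z,z')\}\perp D_1\cup D_{2L-2}$.
\end{proof}

\begin{proposition}\label{prop:code}
If $G$ has a chain gadget of length $L$ and size $a$, then
$\alpha(G^m)\geq a^m+1$ for every positive multiple $m$ of $2^{L-1}$.
\end{proposition}

\begin{proof}
Square the gadget $L-1$ times.  This gives a gadget of length one and
size $a^m$ in $G^m$ for $m=2^{L-1}$, and so an independent set of size
$a^m+1$.  Its Cartesian powers handle the other multiples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Among paths of critical edges $r_0,\ldots,r_L$ with $r_0\perp r_L$,
take a shortest one.  Then $r_0,\ldots,r_{L-1}$ are pairwise adjacent,
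so $L\leq\omega(G)$.  Criticality supplies sets $B_s$ satisfying
\eqref{eq:chain} with $a=\alpha(G)$.  Apply
Proposition~\ref{prop:code}.
\end{proof}

\begin{remark}
For $L=2$ the count $a^2+1=(a-1)^2+2a$ is the one given by Gao's
product lemma with one private pair and an auxiliary set of size $a$.
\end{remark}

\section{The base gadget in a quasi-line graph}\label{sec:base}

A \textit{claw} is a vertex together with three pairwise nonadjacent
neighbors.  Quasi-line graphs are claw-free.  If $I$ is a maximum
independent set in a claw-free graph, then each vertex outside $I$ has
one or two neighbors in $I$.

\begin{definition}\label{def:walk}
An \textit{alternating walk} of length $\ell\geq1$ for $I$ is a walk
\[
v_0,r_1,v_1,\ldots,r_\ell,v_\ell
\]
with $r_i\in I$, $v_i\notin I$, $v_{i-1}\perp v_i$, and
$r_i\neq r_{i+1}$.  It is \textit{augmenting} if $v_0$ and $v_\ell$ are
private for $I$.
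\end{definition}

This relaxes the augmenting paths of Minty~\cite{minty1980} and
Sbihi~\cite{sbihi1980}.  Chords and repeated vertices are allowed, so a
maximum independent set can have an augmenting walk.  We show that the
absence of such a walk gives a fractional clique cover, and that its
presence gives a core.  The first argument is the propagation rule
familiar from $2$-satisfiability.

\begin{lemma}\label{lem:cover}
Let $G$ be quasi-line, and let $I$ be a maximum independent set with no
augmenting walk.  Then there is a list of $2|I|$ cliques covering every
vertex at least twice.  In particular, $\alpha^*(G)=\alpha(G)$.
\end{lemma}

\begin{proof}
An \textit{incidence} is a pair $(r,v)$ with $r\in I$ and $v\in N(r)$.
Call it \textit{blocked} if some alternating walk starts at a private
vertex and ends with $r,v$.  Call it \textit{forced} if $v$ is private,
or if $(r',v)$ is blocked for the other neighbor $r'$ of $v$ in $I$.

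No incidence is both blocked and forced.  If $v$ is private, the walk
that blocks $(r,v)$ would be augmenting.  Otherwise, that walk followed
by the reverse of a walk blocking $(r',v)$ would be augmenting.
Moreover, by starting or extending a walk,
\begin{equation}\label{eq:propagation}
(r,v)\text{ forced},\quad u\in N(r),\quad u\perp v
\quad\Longrightarrow\quad(r,u)\text{ blocked}.
\end{equation}

For $r\in I$, let $F_r$ consist of those $v\in N(r)$ for which $(r,v)$
is forced, and $U_r$ of those for which it is neither forced nor
blocked.  By \eqref{eq:propagation}, each vertex of $F_r$ is confusable
with every vertex of $F_r\cup U_r$.  Since $G$ is quasi-line, $U_r$ is
a union of two cliques $U_r^1,U_r^2$.  Take the cliques
\[
\{r\}\cup F_r\cup U_r^1,\qquad\{r\}\cup F_r\cup U_r^2\qquad(r\in I).
\]
They cover twice every vertex of $I$ and every vertex with a forced
incidence.  Any other vertex $v$ has two neighbors $r,r'$ in $I$.
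Neither of its incidences is blocked, since the other would then be
forced.  Thus $v\in U_r\cap U_{r'}$, and $v$ is covered twice as well.
\end{proof}

For line graphs, the cores in the next proposition correspond to
Edmonds's blossoms~\cite{edmonds1965}.  The graphs $W(k,w)$ also occur
in the description by Galluccio and Sassano~\cite{gs1997} of the rank
facets for claw-free graphs.  We find them directly, by sliding
codewords around a shortest walk.

\begin{proposition}[Base gadget]\label{prop:base}
Let $G$ be claw-free.  If some maximum independent set has an
augmenting walk, then $G$ has a core.
\end{proposition}

\begin{proof}
Choose a maximum independent set $I$ and an augmenting walk
$v_0,r_1,\ldots,r_\ell,v_\ell$ so that $\ell$ is as small as possible,
over all choices of both.  Two private neighbors of the same vertex of
$I$ are confusable, since otherwise they could replace it.  Hence
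$\ell\geq2$.

We first rotate the walk by one step.  Put
$I'=(I\setminus\{r_1\})\cup\{v_0\}$.  Let $r'_i=v_0$ if $r_i=r_1$, and
$r'_i=r_i$ otherwise.  The set $I'$ is maximum independent, and $v_1$
is private for it.

Every $v_i$ with $1<i<\ell$ that is adjacent to $r_1$ is also adjacent
to $v_0$.  Otherwise take the least offending $i$.  We have
$v_i\neq v_0$, because $v_i$ has two neighbors $r_i,r_{i+1}$ in $I$,
and one of these is $r_1$.  If $r_i=r_1$, then
$v_0,r_1,v_i,r_{i+1},\ldots,v_\ell$ is a shorter augmenting walk for
$I$.  If $r_{i+1}=r_1$, then $v_1,r'_2,\ldots,r'_i,v_i$ is a shorter
augmenting walk for $I'$.  Both are impossible.

Now consider the sequence
\begin{equation}\label{eq:short}
v_1,r'_2,v_2,\ldots,r'_\ell,v_\ell.
\end{equation}
Suppose that $r_\ell=r_1$.  Then $\ell\geq3$, so $v_{\ell-1}$ is
adjacent to $v_0$, and therefore $v_\ell\neq v_0$.  As private
neighbors of $r_1$, the vertices $v_0$ and $v_\ell$ are adjacent.  This
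makes \eqref{eq:short} a shorter augmenting walk for $I'$.  The same
conclusion holds if $r_\ell\neq r_1$ and $v_\ell\perp v_0$.
Consequently $r_\ell\neq r_1$, the vertex $v_\ell$ is adjacent to
$v_0$, and
\[
v_1,r'_2,v_2,\ldots,r'_\ell,v_\ell,v_0,r_1
\]
is an augmenting walk for $I'$.  Its length is again $\ell$, so the
rotation can be repeated indefinitely.

To follow the rotations, place a token on each distinct vertex among
$r_1,\ldots,r_\ell$.  Let $k$ be the number of tokens, and let $B$ be
the set of vertices of $I$ without a token.  For $0\leq i<\ell$, let
$\tau_i$ be the token on $r_{i+1}$, and extend this sequence with
period $\ell$.  Since $r_\ell\neq r_1$, we have
$\tau_i\neq\tau_{i+1}$ for all $i$.  Rotation number $t=0,1,\ldots$
moves $\tau_t$ to $v_t$; name the vertex it leaves $v_{t+\ell+1}$.
Let $I_t$ be the independent set just before rotation $t$.  Its
augmenting walk passes through $v_t,\ldots,v_{t+\ell}$ and, between
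them, the positions of $\tau_t,\ldots,\tau_{t+\ell-1}$.  Thus, for
$t\leq s\leq t+\ell$,
\begin{equation}\label{eq:neighbors}
\begin{gathered}
v_s\notin I_t,\text{ and its neighbors in }I_t
\text{ are exactly the positions of}\\
\tau_{s-1}\ (\text{if }s>t)\quad\text{and}\quad
\tau_s\ (\text{if }s<t+\ell).
\end{gathered}
\end{equation}

We next show that the tokens move in cyclic order.  Let $t<t'$ be
consecutive times at which the same token moves, so $t'\leq t+\ell$.
At time $t'$ it leaves $v_t$.  Hence $v_{t'+\ell+1}=v_t$, and this
vertex is adjacent to the token's earlier position $v_{t+\ell+1}$.  In
$I_{t+\ell+2}$, the vertex $v_{t+\ell+1}$ carries the token
$\tau_{t+\ell+1}=\tau_{t+1}$.  Apply \eqref{eq:neighbors} to that set
with $s=t'+\ell+1$.  It gives
$\tau_{t+1}\in\{\tau_{t'},\tau_{t'+1}\}$.  Since
$\tau_{t+1}\neq\tau_t=\tau_{t'}$, we obtain $\tau_{t+1}=\tau_{t'+1}$.
Each term of the periodic sequence $(\tau_t)$ therefore determines the
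next, and so
\[
\tau_s=\tau_{s'}\quad\Longleftrightarrow\quad s\equiv s'\pmod k.
\]
In particular, $k\geq2$ and $\ell=(w-1)k$ for an integer $w\geq2$.

Put $n=k+\ell+1=kw+1$.  Rotation $t+k$ vacates $v_t$, so $v_{t+n}=v_t$.
For $t\geq k$ we have $I_t=B\cup\{v_{t-k},\ldots,v_{t-1}\}$, with
$\tau_s$ standing on $v_s$.  The indices $t-k,\ldots,t+\ell$ represent
all residues modulo $n$.  By \eqref{eq:neighbors} and the independence
of $I_t$, the vertex $v_{t-1}$ differs from $v_{t-1+\delta}$ for all
$0<\delta<n$, and is adjacent to it exactly when
\[
\delta=jk\quad\text{or}\quad\delta=jk+1\qquad(1\leq j\leq w-1).
\]
Since $jk+1\equiv-(w-j)k\pmod n$, these differences are
$\pm k,\ldots,\pm(w-1)k$ modulo $n$.  As $k$ is coprime to $n$, the map
$j\mapsto v_{jk}$ is an isomorphism from $W(k,w)$ to an induced
subgraph $W$.  Each vertex of $W$ lies in some $I_t\setminus B$, so
$B\perp W$.  Finally, $|B|=\alpha(G)-k$.
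\end{proof}

\begin{proof}[Proof of the equivalences in Theorem~\ref{thm:main}]
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) follow from
\eqref{eq:shannon}.  Lemma~\ref{lem:cover} and
Proposition~\ref{prop:base} give (iii)$\Rightarrow$(iv).

For (ii)$\Rightarrow$(iii), suppose that $W\cong W(k,w)$ is a core, and
let $B\perp W$ be independent of size $\alpha(G)-k$.  Label $W$ by
$\Z_{kw+1}$ and put
\begin{equation}\label{eq:core-chain}
r_s=s\quad(0\leq s\leq w),\qquad
B_s=B\cup\{s+w,s+2w,\ldots,s+(k-1)w\}.
\end{equation}
Because $s+kw\equiv s-1$, these data satisfy \eqref{eq:chain} with
$L=w$ and $a=\alpha(G)$.  Any $w$ consecutive vertices of $W$ form a
clique, so $w\leq\omega$.  Proposition~\ref{prop:code} now contradicts
(ii).
\end{proof}

\section{Iteration and the linear bound}\label{sec:iteration}

Write $\gap(G)=\alpha^*(G)-\alpha(G)$.  To prove
Theorem~\ref{thm:linear}, we bound the gain from one core independently
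of $k$, and then show that a large gap forces many cores that can be
used at once.  We use Shannon's inequality~\cite{shannon1956}
\begin{equation}\label{eq:union}
\Theta(G_1\sqcup G_2)\geq\Theta(G_1)+\Theta(G_2).
\end{equation}

\begin{lemma}\label{lem:one-core}
For every $k\geq2$, we have $\Theta(W(k,2))\geq k+2/13$.  If
$3\leq w\leq\omega$ and $m=2^{\omega-1}$, then
$\Theta(W(k,w))\geq k+1/(m\omega^{m-1})$.
\end{lemma}

\begin{proof}
We recall the known two-dimensional code~\cite{hales1973,bm2013}, in
the orbit form of~\cite{dbbz2024}.  Put $n=kw+1$ and
$M=\lfloor kn/w\rfloor=k^2+\lfloor k/w\rfloor$.  For nonzero
$t\in\Z_M$, one of $t,kt$ has circular distance at least $k$ from zero.
Since $kn/M\geq w$, the map $x\mapsto\lfloor xn/M\rfloor$ sends pairs
at distance at least $k$ in $\Z_M$ to pairs at distance at least $w$ in
$\Z_n$.  The images of the $M$ points $(t,kt)$ are therefore
independent, and
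\begin{equation}\label{eq:square}
\Theta(W(k,w))\geq\sqrt{k^2+\lfloor k/w\rfloor}.
\end{equation}

The first assertion follows because
$\lfloor k/2\rfloor\geq4k/13+4/169$ for $k\geq2$.  Let $w\geq3$.  If
$k\geq w$, the right side of \eqref{eq:square} exceeds $k$ by at least
\[
\frac{\lfloor k/w\rfloor}{2k+1}\geq\frac1{5w}\geq\frac1{m\omega^{m-1}}.
\]
If $k<w$, use \eqref{eq:core-chain} with $B=\emptyset$.
Proposition~\ref{prop:code} gives
$\Theta(W(k,w))\geq\theta=(k^m+1)^{1/m}$.  Here
$\theta\leq k+1\leq\omega$, so
$1=\theta^m-k^m\leq m\omega^{m-1}(\theta-k)$.
\end{proof}

A core with $w\geq3$ dominates its component and keeps the gap of that
component bounded.

\begin{lemma}\label{lem:thick}
Let $w\geq3$.  No line graph of a multigraph contains an induced
$W(k,w)$.  If a connected quasi-line graph $G$ has a core
$W\cong W(k,w)$, then $\alpha(G)=k$ and $\gap(G)\leq7$.
\end{lemma}

\begin{proof}
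Label $W$ by $\Z_{kw+1}$, and write $N_W(x)$ for the neighbors of $x$
in $W$.  The list
\[
x-1,\ x+(w-1),\ x-2,\ x+(w-2),\ \ldots,\ x-(w-1),\ x+1
\]
contains all of $N_W(x)$, and consecutive entries are nonadjacent.  So
the only partition of $N_W(x)$ into two cliques is the one into its
left and right halves.  It follows that
\begin{equation}\label{eq:no-clique}
\text{no nonempty clique $Q\subseteq W$ has $N_W(x)\setminus Q$ a
clique for all $x\in Q$.}
\end{equation}
Indeed, such a $Q$ would be an arc of $w\geq3$ vertices, each of which
is an end of the arc.  In a line graph, the edges at a nonisolated
vertex of the underlying multigraph form such a clique.  Since induced
subgraphs of line graphs are line graphs, the first assertion follows.

For $v\in V(G)$, put $T(v)=N[\{v\}]\cap W$.  If $v\notin W$, then
claw-freeness gives
\begin{equation}\label{eq:trace}
N_W(x)\setminus T(v)\text{ is a clique for every }x\in T(v).
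\end{equation}
By \eqref{eq:no-clique}, a nonempty $T(v)$ then contains two
nonadjacent vertices, so $v$ has no neighbor outside $N[W]$.  As $G$ is
connected, $V(G)=N[W]$.  The definition of a core now gives
$\alpha(G)=k$.  The closed neighborhoods of the vertices of a maximum
independent set cover $G$, and each is a union of two cliques.  Thus
$\gap(G)\leq k$, and we may assume that $k\geq8$.

We claim that every $T(v)$ is an arc of at least $2w-2$ vertices.  This
is clear for $v\in W$, so let $v\notin W$.  The set $T(v)$ has two but
not three pairwise nonadjacent vertices, so it lies in two arcs of
$2w-1$ vertices each.  Hence some $b\in T(v)$ has
$b-w,\ldots,b-1\notin T(v)$.  For $j=0,\ldots,w-2$ in turn, apply
\eqref{eq:trace} to $x=b+j$.  Its neighbor $b+j-w+1$ is outside $T(v)$,
which forces $b+j+1,\ldots,b+j+w-1$ into $T(v)$.  Thus $T(v)$ contains
$b,\ldots,b+2w-3$, and in particular the nonadjacent vertices $b$ and
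$b+w$.  Every vertex of $T(v)$ is confusable with one of these two, so
$T(v)\subseteq\{b,\ldots,b+2w-1\}$.  If $b+2w-1\in T(v)$, the mirror
image of the argument gives $b+2w-2\in T(v)$.  This proves the claim.

Let $H=G-N[\{0\}]$.  For $v\in V(H)$, the arc $T(v)$ is an interval in
$\{1,\ldots,kw\}$; let $b(v)$ be its least element.  Consider
$u,v\in V(H)$ with $b(u)\leq b(v)$.  If $u\perp v$, then
$b(v)-b(u)\geq w-1$, since otherwise $b(v)$ would be the center of a
claw with leaves $u$, $v$, and $b(u)-1$.  If $u$ and $v$ are adjacent,
then $b(v)-b(u)\leq w$, since otherwise $u$ would be the center of a
claw with leaves $v$, $b(u)$, and $b(u)+w$.

Because $2w-2>w$, the relation ``$u\perp v$ and $b(u)<b(v)$'' is a
strict partial order on $V(H)$.  Its chains are independent sets, and
its antichains are cliques.  Chains have at most $k-1$ elements, since
the vertex $0$ can be added to any of them.  Grouping vertices by the
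length of the longest chain ending at them covers $H$ by at most $k-1$
cliques.  Two more cover $N[\{0\}]$.  Hence $\gap(G)\leq1$ when
$k\geq8$.
\end{proof}

It remains to treat cores with $w=2$.  These are \textit{odd holes},
that is, induced odd cycles of length at least five.  A
\textit{packing} of order $h$ in $G$ consists of odd holes
$W_1,\ldots,W_h$ and an independent set $B$ such that $W_i\perp W_j$
for $i\neq j$, $B\perp W_i$ for all $i$, and
\[
|B|+\sum_{i=1}^h\alpha(W_i)=\alpha(G).
\]

\begin{proposition}\label{prop:packing}
If $G$ is quasi-line and all its cores are odd holes, then $G$ has a
packing of order at least $\gap(G)/2$.
\end{proposition}

\begin{proof}
We use induction on $|V(G)|$.  If $\gap(G)=0$, a maximum independent
set is a packing of order zero.  Otherwise Theorem~\ref{thm:main} gives
a core, which is an odd hole.  Let $u,r,q,q'$ be four consecutive
vertices of it.  The definition of a core supplies an independent set
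of size $\alpha(G)-1$ outside $N[\{r,q\}]$.  It also supplies a maximum
independent set $J$ in which the only neighbor of $r$ is $u$ and the
only neighbor of $q$ is $q'$.

Put $G'=G-N[\{r,q\}]$.  Then $\alpha(G')=\alpha(G)-1$, and every core
of $G'$ is a core of $G$, because $r$ can be added to the accompanying
independent set.  Two cliques cover $N[\{r\}]$, and the neighbors of
$q$ outside $N[\{r\}]$ form a clique.  Hence
\[
\gap(G)\leq\gap(G')+2.
\]
By induction, $G'$ has a packing $W_1,\ldots,W_h,B'$ with
$h\geq\gap(G')/2$.  With $B=B'\cup\{r\}$ it becomes a packing in $G$.
It suffices to add one more hole.

Let $U=W_1\cup\cdots\cup W_h$, and let $I$ be the union of $B$ and a
maximum independent set of each $W_i$.  Then $I$ is maximum, and
$(r,q)$ is a private pair for it.  The graph induced on the symmetric
difference of $I$ and $J$ has maximum degree at most two.  Each of its
components has equally many vertices from $I$ and $J$, because both
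sets are maximum.  The component of $r$ is therefore an induced path
\[
r=r_1,\ u=v_1,\ r_2,\ v_2,\ \ldots,\ r_\ell,\ v_\ell
\qquad(r_j\in I,\ v_j\in J),
\]
and it contains every neighbor in $I$ of every $v_j$.  The vertex $q'$
lies on this path; otherwise we could replace all the $r_j$ by all the
$v_j$ and then add $q$.  Also $q'\neq v_1$.  If $q'=v_j$ with
$1<j<\ell$, then its neighbors $r_j,r_{j+1},q$ would give a claw.  So
$q'=v_\ell$ with $\ell\geq2$, and
\[
C=(q,r_1,v_1,\ldots,r_\ell,v_\ell)
\]
is an odd hole with $C\perp I\setminus C$.

We claim that $C\perp U$.  Otherwise consider the first vertex of $C$,
in the displayed order, that lies in $N[U]$.  It is neither $q$ nor
$r_1$.  Nor is it a later $r_j$: either $r_j\in B$, or $r_j\in U$ and
$v_{j-1}\in N[U]$.  Thus it is some $v_j$, and $r_1,\ldots,r_j\in B$.
Since $v_j$ is adjacent to $r_j$, it is not in $U$.  Put
$Q=N(v_j)\cap U$, a nonempty set, and let $y$ be the vertex following
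$v_j$ on $C$.  The neighbor $r_j$ of $v_j$ is confusable with no vertex
of $Q\cup\{y\}$, so $Q\cup\{y\}$ is a clique.  In particular,
$y\in N[U]$.  Hence $y\neq q$, which means that $j<\ell$ and
$y=r_{j+1}\in U$.  It follows that
\[
\bigl(B\setminus\{r_1,\ldots,r_j\}\bigr)\cup\{q,v_1,\ldots,v_j\}
\]
is an independent set of size $|B|+1$ whose neighbors in $U$ all lie in
$Q$.  An odd hole has a maximum independent set avoiding any given
clique.  Adding such a set from each $W_i$ gives an independent set of
size $\alpha(G)+1$, a contradiction.

Therefore $C\perp U$, all the $r_j$ belong to $B$, and
$W_1,\ldots,W_h,C$ together with $B\setminus C$ form a packing of order
$h+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Both $\alpha$ and $\alpha^*$ are additive over components.  By
\eqref{eq:union}, it suffices to treat a connected quasi-line graph $G$
with clique number at most $\omega$.

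Suppose that every core of $G$ is an odd hole.  A packing induces a
disjoint union of odd holes and isolated vertices.
Proposition~\ref{prop:packing}, Lemma~\ref{lem:one-core}, and
\eqref{eq:union} give
\[
\Theta(G)-\alpha(G)\geq\frac2{13}\cdot\frac{\gap(G)}2
=\frac{\gap(G)}{13}\geq c_\omega\gap(G).
\]
By Lemma~\ref{lem:thick}, this case includes all line graphs of
multigraphs and all connected quasi-line graphs with gap greater than
$7$.

Otherwise $G$ has a core $W(k,w)$ with $3\leq w\leq\omega$.  Then
Lemmas~\ref{lem:one-core} and~\ref{lem:thick} give
\[
\Theta(G)-\alpha(G)\geq\frac1{m\omega^{m-1}}=7c_\omega
\geq c_\omega\gap(G).\qedhere
\]
\end{proof}

\section{Continuing beyond quasi-line graphs}\label{sec:beyond}

The two obvious weakenings of the hypothesis of Theorem~\ref{thm:main}
both fail.  In the Petersen graph each neighborhood is a union of three
cliques, and Lov\'asz's bound~\cite{lovasz1979} gives
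$\Theta=\alpha=4<5=\alpha^*$.  The $16$-regular Schl\"afli graph is
claw-free, and the same bound gives $\Theta=\alpha=3<9/2=\alpha^*$.  We
do not know which claw-free graphs satisfy $\Theta=\alpha$.

Some dependence on $\omega$ is also necessary.  The graph $W(2,\omega)$
has $\alpha^*=2+1/\omega$, while Lov\'asz's bound gives
$\Theta=2+O(\omega^{-2})$.  So the best constant in
Theorem~\ref{thm:linear} is $O(1/\omega)$.  For fixed $d$ and large
$\omega$ we have $(2+1/\omega)^d<2^d+1$, so no fixed power can replace
$m$ in Theorem~\ref{thm:main}.  We have not optimized $c_\omega$ or $m$.

Theorem~\ref{thm:critical} gives a complete answer for a second class
of graphs, which may contain claws.

\begin{corollary}\label{cor:flexible}
Suppose that every vertex of $G$ lies in a maximum independent set, and
that any two maximum independent sets are connected by a sequence of
maximum independent sets in which one vertex is exchanged at a time.
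Then $\Theta(G)=\alpha(G)$ if and only if $\alpha(G)$ cliques cover
$V(G)$.
\end{corollary}

\begin{proof}
Such a cover gives equality by \eqref{eq:shannon}.  Conversely, each
exchange moves a vertex along a critical edge.  The spanning subgraph
formed by the critical edges therefore has at most $\alpha(G)$
components.  If $\Theta(G)=\alpha(G)$, each of them is a clique of $G$
by Theorem~\ref{thm:critical}.
\end{proof}

The hypothesis holds whenever the independent sets of $G$ form a
triangulation of a connected manifold.  The case of the circle is the
theorem of Bohman and Holzman.

Finally, translations turn a single private pair in a cycle power into
a chain.  Gao~\cite{gao2026} observed that repeated squaring of the
$200$-dimensional gadget by that paper's product rule does not improve
its bound.  That code has private pairs, so the next corollary shows
that it nevertheless does not attain the capacity.

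\begin{corollary}\label{cor:cycle}
Let $n\geq5$.  If an independent set $I$ in $C_n^d$ has a private pair,
then $\alpha(C_n^{2d})\geq|I|^2+1$.  Hence $\Theta(C_n)>|I|^{1/d}$.
\end{corollary}

\begin{proof}
Let $(r,q)$ be the pair, and put $e=q-r$, a nonzero vector in
$\{0,\pm1\}^d$.  Then $r\perp r+2e$.  The vertices $r,r+e,r+2e$ and the
sets $B_1=I\setminus\{r\}$ and $B_2=B_1+e$ satisfy \eqref{eq:chain}
with $L=2$ and $a=|I|$.  Apply Proposition~\ref{prop:code}.
\end{proof}

\section{Verification}\label{sec:verification}

It remains to give the test promised in Theorem~\ref{thm:main}.  A
maximum independent set $I$ of a claw-free graph can be found in
polynomial time~\cite{minty1980,sbihi1980}.  Starting from the private
vertices, compute the forced and blocked incidences of
Lemma~\ref{lem:cover} by a graph search, using \eqref{eq:propagation}
and the rule that blocking one incidence of a vertex forces the other.
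An augmenting walk exists exactly when an incidence of a private vertex
becomes blocked.

If this happens, Proposition~\ref{prop:base} gives a core, and
$\Theta(G)>\alpha(G)$.  If it does not, Lemma~\ref{lem:cover} gives
$2|I|$ cliques covering each vertex twice.  Together with $I$, they
certify that $\Theta(G)=|I|$.  This completes the proof of
Theorem~\ref{thm:main}.

\section*{Statement on the use of large language models}

The proofs and the text were produced by Claude, a large language
model.  No proof relies on a computer calculation.

\end{document}
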